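# Nearly Tight Bounds on the Vapnik-Chervonenkis Dimension of Convex Polytope Classifiers with n Facets and m Flags in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Vapnik-Chervonenkis (VC) dimension of convex polytopes with $n$ facets is linear in $n$ up to dimension 3, and has order $n\log n$ in every fixed dimension $d\ge4$. We show that the logarithmic factor is governed by the combinatorial complexity of the polytopes, measured by their number of flags. For fixed $d$, bounded convex $d$-polytopes with at most $n$ facets and at most $m\ge n$ flags have VC dimension $O(m\log^*n)$. If $d\ge4$ and $m/n$ is at least some fixed iterate of the logarithm of $n$, the VC dimension is $\Theta(\min\{m,n\log n\})$. In $\mathbb R^4$, and for simple or simplicial polytopes in any fixed dimension, the number of flags is proportional to the number of faces. The method also gives almost linear upper bounds, in fixed dimension, for generic nearest neighbor classifiers with sparse Delaunay triangulations and for the logarithm of the number of sparse regular triangulations of a point set.**

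## I. Introduction

We study two-class classification of points in $\mathbb R^d$. A *classifier* assigns a label $+1$ or $-1$ to each point. Following Takács and Pataki [1], we write $\mathrm{MIN}(d,n)$ for the classifiers whose positive region is an intersection of $n$ closed halfspaces, and $\mathrm{MINMAX}(d,n)$ for the larger class in which the convex region may carry either label.

A class $\mathcal G$ *shatters* a finite set if it realizes all labelings of that set. The *VC dimension* $h(\mathcal G)$ is the size of the largest shattered set. It determines, up to constant factors, how many examples are needed to learn $\mathcal G$ to a fixed accuracy under an unknown distribution [2].

Takács and Pataki observed that the factor $\log n$ in the general upper bound on $h(\mathrm{MIN}(d,n))$ is unnecessary for $d\le3$, and asked whether it can always be removed. Csikós, Mustafa and Kupavskii [4] showed that it cannot be removed for any $d\ge4$.

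Dimension 4 is also the first in which a polytope with $n$ facets can have more than $O(n)$ faces. This suggests a finer question. Is the logarithm caused by the dimension itself, or by the additional faces? We show that it is caused by the faces.

Throughout the paper $d\ge2$ is fixed, and all implied constants may depend on $d$. Logarithms are binary. A *$d$-polytope* is a bounded convex polytope in $\mathbb R^d$ with nonempty interior. A *flag* is a chain of faces $F_0\subset F_1\subset\dots\subset F_{d-1}$ with $\dim F_i=i$. For $m\ge n\ge2$ we define

$$\mathrm{MIN}(d,n,m)=\{g:\ g^{-1}(+1)\text{ is a $d$-polytope with at most $n$ facets and at most $m$ flags}\}.$$

The class $\mathrm{MINMAX}(d,n,m)$ consists of these classifiers and their negatives. Let $\log^{(j)}$ be the $j$ times iterated logarithm. We use the function of Fredman and Tarjan [5],

$$\beta(m,n)=\min\{j\ge1:\ \log^{(j)}n\le m/n\}.$$

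It never exceeds $\log^*n=\beta(n,n)$, and it is at most 2 when $m\ge n\log\log n$.

Our main result is that, for $d\ge4$ and large $n$,

$$\Omega\big(\min\{m,\ n\log n\}\big)\ \le\ h(\mathrm{MIN}(d,n,m))\ \le\ O\big(\min\{m\,\beta(m,n),\ n\log n\}\big).$$

The bounds have the same order whenever $m\ge n\log^{(j)}n$ for a fixed $j$, and they never differ by more than a factor $O(\log^*n)$. In particular, the full factor $\log n$ occurs exactly when $m=\Omega(n\log n)$. Polytopes with $O(n)$ flags, such as simplicial polytopes with $n$ facets, have VC dimension $O(n\log^*n)$.

Earlier work bounds the VC dimension by the number of facets [1]–[4] or by the number of vertices [6], [7]. To our knowledge, no bound better than $O(n\log n)$ was known for $d\ge4$, even when $m=O(n)$. The upper bound is the main contribution. The lower bound adds a count of faces to the construction used in [4].

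## II. Known facts

We begin with what is known when only the number of facets is restricted.

Theorem 1: $h(\mathrm{MIN}(d,n))=O(n\log n)$ and $h(\mathrm{MIN}(2,n))=2n+1$ [2]. Moreover $h(\mathrm{MIN}(3,n))\le4n$ [3], and $h(\mathrm{MIN}(d,n))=\Omega(n\log n)$ for $d\ge4$ [4].

Flags are closely related to faces. Every nonempty proper face lies in a flag, so there are at most $d$ times as many such faces as flags. A simple $d$-polytope has $d!$ flags at each vertex, and a simplicial one has $d!$ flags in each facet. A 3-polytope with $f$ facets has fewer than $3f$ edges, and hence fewer than $12f$ flags. Applying this to each facet of a 4-polytope, and noting that each 2-face lies in two facets, gives

$$\text{number of flags of a 4-polytope}\ \le\ 24\cdot(\text{number of its 2-faces}).\tag{1}$$

The upper bound uses three tools. The first is the usual count of linear dichotomies.

Theorem 2: A system of $M$ homogeneous linear inequalities in $p$ unknowns has at most $(e(1+M/p))^p$ different vectors of truth values. In particular, halfspaces cut out $(M+2)^{O(1)}$ subsets of any $M$ points in $\mathbb R^d$.

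Proof. Homogeneous halfspaces in $\mathbb R^p$ have VC dimension $p$. By Sauer's lemma [8], the number of vectors is at most $\sum_{i\le p}\binom Mi\le\binom{M+p}{p}\le(e(1+M/p))^p$. ■

We will sum such bounds with the following inequality. If at most $p$ nonnegative numbers $M_i$ have sum at most $M$, then

$$\sum_i\log(2+M_i)\le p\log(2+M/p).\tag{2}$$

This holds because the logarithm is concave and the right side increases with $p$.

The second tool says that constantly many sets suffice if a small fraction of surplus points is tolerated. Such sets were studied under the name *containers* by Braverman, Kol, Moran and Saxena [9], who obtained much better constants than we need.

Theorem 3 (containers): For all $t$ and $\varepsilon>0$ there is a constant $\kappa=\kappa(d,t,\varepsilon)$ with the following property. Every finite $Y\subset\mathbb R^d$ has a family of at most $\kappa$ subsets such that, for each intersection $U$ of at most $t$ closed halfspaces, some member $Z$ satisfies

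$$Y\cap U\subseteq Z,\qquad |Z\setminus U|\le\varepsilon|Y|.$$

Proof. Let $r$ be a large constant. If $|Y|<2r$, take all subsets of $Y$. Otherwise, Matoušek's partition theorem [10] divides $Y$ into at most $r$ classes of size at most $4|Y|/r$, such that every halfspace splits only $O(r^{1-1/d})$ classes. Take all unions of classes.

Given $U$, let $Z$ be the union of the classes that meet $U$. Any of these classes that has a point outside $U$ is split by one of the $t$ halfspaces. Thus $|Z\setminus U|=O(t\,r^{-1/d})|Y|$, which is at most $\varepsilon|Y|$ for large $r$. ■

The third tool counts combinatorial types.

Theorem 4 (Benedetti, Ziegler): There are $2^{O(m)}$ combinatorial types of simplicial $d$-polytopes with at most $m$ facets.

The exponential bound is proved in [11] for locally constructible simplicial spheres of any fixed dimension. These include all shellable spheres [11], and boundaries of polytopes are shellable [12].

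## III. New Bounds

We start with the lower bound, which is the easier half. The shattered rectangles below come from Pach and Tardos [13] and from Kupavskii, Mustafa and Pach [14]. Their translation into halfspaces follows [4], [13]. The relation between faces and empty rectangles is familiar from Scarf complexes [15].

Theorem 5: If $d\ge4$, $n$ is sufficiently large and $m\ge n$, then $h(\mathrm{MIN}(d,n,m))=\Omega(\min\{m,n\log n\})$.

Proof. Let $k\ge1$ and $q=2^k$. Write a point $(A,B)$ of the grid $\{0,\dots,q-1\}^2$ in binary as

$$A=\sum_{i=1}^k a_i2^{i-1},\qquad B=\sum_{i=1}^k b_i2^{k-i}.$$

For $0\le j\le k$, a *$j$-box* is obtained by prescribing $(b_1,\dots,b_j,a_{j+1},\dots,a_k)$. It is a rectangle with $2^j$ columns and $2^{k-j}$ rows. For $1\le j\le k$, a *test box* of level $j$ is obtained by prescribing $(b_1,\dots,b_{j-1},a_{j+1},\dots,a_k)$ and requiring $a_j=b_j=1$. There are $kq/2$ test boxes.

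Let $\mathcal S$ be any set of test boxes. We choose one grid point for each string $a$, by defining $b_1,\dots,b_k$ in turn. At step $j$, the digits $(b_1,\dots,b_{j-1},a_{j+1},\dots,a_k)$ specify a test box of level $j$. Put $b_j=a_j$ if this box belongs to $\mathcal S$, and $b_j=1-a_j$ otherwise.

Each replacement of $a_j$ by $b_j$ is a bijection of $\{0,1\}^k$. Hence every $j$-box contains exactly one chosen point. A test box of level $j$ lies in a $(j-1)$-box, and the chosen point of that box has $a_j=1$. Therefore a test box contains a chosen point if and only if it belongs to $\mathcal S$.

Call two chosen points an *empty pair* if no chosen point lies strictly inside the axis-parallel rectangle that they span. Consider an empty pair with $2^i\le|A-A'|<2^{i+1}$, where $0\le i<k$. Then $|B-B'|<4\cdot2^{k-i}$. This is trivial for $i=0$, and for $i\ge1$ the open rectangle would otherwise contain an entire $(i-1)$-box. Given $(A,B)$ and $i$, the other point thus lies in one of at most $5\cdot9$ of the $i$-boxes. So each chosen point belongs to at most $45k$ empty pairs.

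Now take $r$ copies of the grid, translated by $(u(q+1),u(q+1))$ for $u=0,\dots,r-1$. Each copy has its own test boxes, its own set $\mathcal S$ and its own chosen points. Between consecutive copies, add the diagonal point with both coordinates $u(q+1)-1$ to the chosen points.

The added points lie in no test box. They prevent empty pairs between different copies, and each of them belongs to at most $2q$ empty pairs. In total there are at most $2rq$ chosen points and $O(krq)$ empty pairs.

Represent a test box $[A_1,A_2]\times[B_1,B_2]$ by the observation

$$\mathbf y=(6^{-A_2},\,6^{A_1},\,6^{-B_2},\,6^{B_1})\in\mathbb R^4.$$

Represent a chosen point $p=(A,B)$ by the linear function

$$\ell_p(\mathbf y)=6^Ay_1+6^{-A}y_2+6^By_3+6^{-B}y_4.$$

Its value at an observation is at most 4 if the box contains $p$, and at least 6 otherwise. For large $H$, the 4-polytope

$$Q=\{\mathbf y\in[0,H]^4:\ \ell_p(\mathbf y)\ge5\text{ for every chosen }p\}$$

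therefore excludes exactly the observations of the boxes in the sets $\mathcal S$. These polytopes shatter $krq/2$ observations, and each has at most $2rq+8$ facets.

Suppose that $\ell_p(\mathbf y)=\ell_{p'}(\mathbf y)=5$ for some $\mathbf y\in Q$. If a chosen point $p''$ were strictly inside the rectangle of $p$ and $p'$, comparing coefficients would give

$$\ell_{p''}(\mathbf y)\le\frac{\ell_p(\mathbf y)+\ell_{p'}(\mathbf y)}6<5,$$

which is impossible. So two such facets can meet only if they come from an empty pair. Every 2-face is the intersection of two facets, and there are at most 8 further facets. Hence $Q$ has $O(krq)$ 2-faces, and by (1) it has $O(krq)$ flags.

For $d>4$, replace $Q$ by $Q\times[-1,1]^{d-4}$ and append zeros to the observations. This adds $2(d-4)$ facets and multiplies the number of flags by a constant.

Finally, let $\mu=\min\{m/n,\log n\}$ and $k=\max\{1,\lfloor\mu/2\rfloor\}$. Then $\mu/4\le k\le\mu$ and $q\le\sqrt n$. Take $r=\lfloor\gamma n/q\rfloor$ with a small constant $\gamma>0$. For large $n$, the polytopes have at most $n$ facets and at most $m$ flags, and they shatter at least $\gamma\mu n/16$ observations. ■

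We turn to the upper bound, which is an encoding argument. A *sender* holds one member of a finite family of polytopes. A *receiver* knows the observations and the family, but not the member. The sender transmits a sequence of items. Each item belongs to a finite set determined by the earlier items, and is sent as its index in that set. If messages of at most $b$ bits enable the receiver to recover the labeling, then the family realizes at most $2^{b+1}$ labelings.

Let $\mathbf c$ be an interior point of a polytope. The *cone* of a facet is the union of the rays from $\mathbf c$ through that facet. An observation in this cone belongs to the polytope if and only if it satisfies the inequality of the facet. Describing an inequality on all $N$ observations costs $O(\log N)$ bits, and this is the source of the logarithm in Theorem 1. The cost falls if the receiver already has, for each observation, a short list of cones that might contain it.

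The next theorem provides such lists. We send exact information about a small random set of cones, and follow a straight line from one of them to each observation. Walking from a random sample is a standard method of point location [16], and the acyclicity of the walks is an instance of Edelsbrunner's theorem [17]. The new point is that all the walks together can be followed, with few false candidates, for a constant number of bits per cone.

Theorem 6 (short lists): Let $m\ge n\ge2$, and let $X$ be a set of $N$ points in $\mathbb R^d$. Consider a finite family of pairs $(P,\mathbf c)$, where $P$ is a simplicial $d$-polytope with at most $m$ facets and $\mathbf c$ is an interior point. For each pair there is a message of

$$O\big(m\,\beta(m,n)+m\log(2+N/m)\big)\tag{3}$$

bits, from which the receiver obtains an abstract simplicial complex $K$ and a list $L(\mathbf x)$ of facets of $K$ for every $\mathbf x\in X$, such that:

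- $\sum_{\mathbf x\in X}|L(\mathbf x)|\le7N\cdot2^{m/n}$.
- Under some isomorphism between $K$ and the boundary complex of $P$, every $L(\mathbf x)$ contains a facet whose cone contains $\mathbf x$.

Here $n$ is a free parameter that trades message length against list length.

Proof. *The walks.* Write the facet inequalities of $P$ as $\mathbf a_i^T(\mathbf y-\mathbf c)\le1$. The cone $C_i$ of facet $i$ is the set on which $\mathbf a_i^T(\mathbf y-\mathbf c)$ is the largest of these affine functions. Two cones are *adjacent* if they share a $(d-1)$-dimensional face. Each cone is adjacent to $d$ others.

Fix a direction $\mathbf u$ for which, in every member of the family, the slopes $\mathbf a_i^T\mathbf u$ are distinct. Move the points of $X$ slightly so that, for every member, they lie in the interiors of cones, and the lines $\mathbf x+\mathbb R\mathbf u$ miss all faces of cones of dimension at most $d-2$. The cones are closed and finite in number. So, for small enough moves, any cone containing a moved point also contains the original point. It therefore suffices to treat the moved points.

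The *walk* of $\mathbf x$ is the sequence of cones visited by $\mathbf x+t\mathbf u$ as $t$ increases from $-\infty$ to $0$. It starts in the cone of smallest slope and ends in the cone containing $\mathbf x$. Consecutive cones are adjacent. Their slopes increase, because a maximum of affine functions is convex.

Direct each adjacent pair towards the larger slope. This gives an acyclic directed graph. The sender transmits the combinatorial type $K$, the directions of the arcs, and the cone of smallest slope. By Theorem 4, this takes $O(m)$ bits. Both parties then number the cones, by a fixed rule, so that every arc $i'\to i$ has $i'<i$. The numbers increase along every walk.

Cone $i$ occurs in the walk of $\mathbf x$ exactly when $\mathbf x$ belongs to

$$U_i=C_i+\{t\mathbf u:\ t\ge0\}.$$

This set is a translate of a convex cone with $d+1$ generators. It is therefore an intersection of at most $\binom{d+1}2$ closed halfspaces.

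*The rounds.* Put $s_0=m$ and $s_l=\log s_{l-1}$, stopping at the first $j\ge0$ with $s_j\le2^{m/n}$. All these numbers exceed 1, and $s_{l-1}=2^{s_l}\ge1.5\,s_l$. Hence

$$\sum_{l=1}^j1/s_l\le3.\tag{4}$$

We also have $j\le\beta+1$, where $\beta=\beta(m,n)$. Indeed, suppose that $j>\beta+1$. Then $m>2^{m/n}$, so $n>m/\log m\ge\log\log m=s_2$. With the convention $\log^{(0)}n=n$, this gives $s_{\beta+1}\le\log^{(\beta-1)}n\le2^{m/n}$, contrary to the choice of $j$.

The rest of the message consists of $j$ rounds. At all times each $\mathbf x$ has a *tail*, which is a nonempty final segment of its walk. After round $l$, the receiver will know:

(a) the first cone $\rho(\mathbf x)$ of each tail;

(b) sets $Z_i\subseteq X$ with $\sum_i|Z_i|\le7Ns_l$, such that $\mathbf x\in Z_i$ whenever cone $i$ is in the tail of $\mathbf x$.

For $l=0$, let the tails be the whole walks and let $Z_i=X$. Round $l\ge1$ has two steps.

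*First step: shortening the tails.* Select each cone independently with probability $1/s_l$. Shorten each tail so that it begins at its last selected cone. If it has no selected cone, leave it unchanged.

A new tail can have more than $a$ cones only if the last $a$ cones of the walk are unselected. Its expected length is therefore at most $\sum_{a\ge0}(1-1/s_l)^a=s_l$. By Markov's inequality, the sender can fix a selection of at most $3m/s_l$ cones for which the new tails have total length at most $3Ns_l$. This selection is sent with at most $m$ bits.

For every selected $i$, the sender also transmits $Z_i\cap U_i$, where $Z_i$ is the set from the previous round. By Theorem 2, (2) and (b), the cost is

$$O\!\left(\frac m{s_l}\log\Big(2+\frac{7Ns_{l-1}s_l}{3m}\Big)\right)=O\!\left(m+\frac m{s_l}\log(2+N/m)\right).\tag{5}$$

The equality uses $\log(s_{l-1}s_l)\le2s_l$.

For a given $\mathbf x$, the selected cones $i$ with $\mathbf x\in Z_i\cap U_i$ all lie on its walk. By (b), they include every selected cone of its old tail. The new $\rho(\mathbf x)$ is thus the maximum of these numbers $i$ and the old $\rho(\mathbf x)$. This restores (a).

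*Second step: rebuilding the sets $Z_i$.* Let $A_i$ be the set of points whose new tail contains cone $i$. Since the numbers increase along walks,

$$A_i=\{\mathbf x\in X\cap U_i:\ \rho(\mathbf x)\le i\},\qquad\sum_i|A_i|\le3Ns_l.\tag{6}$$

Discard the old sets $Z_i$. We construct new ones in increasing order of $i$, maintaining

$$A_i\subseteq Z_i\subseteq\{\mathbf x:\ \rho(\mathbf x)\le i\}.\tag{7}$$

When cone $i$ is reached, both parties know the set

$$Y_i=\{\mathbf x:\ \rho(\mathbf x)=i\}\ \cup\ \bigcup_{i'\to i}Z_{i'}.$$

If $\mathbf x\in A_i$, then either its tail begins at $i$, or its tail contains a predecessor $i'\to i$. In the second case $\mathbf x\in A_{i'}\subseteq Z_{i'}$. Hence $A_i\subseteq Y_i$. By (7) for the earlier cones, every $\mathbf x\in Y_i$ has $\rho(\mathbf x)\le i$. Together with (6), this shows that

$$Y_i\cap U_i=A_i.$$

Apply Theorem 3 to $Y_i$, with $t=\binom{d+1}2$ and $\varepsilon=1/(2d)$. The family of containers depends only on $Y_i$. With $O(1)$ bits, the sender can therefore name a set $Z_i$ satisfying

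$$A_i\subseteq Z_i\subseteq Y_i,\qquad|Z_i|\le|A_i|+\frac{|Y_i|}{2d}.$$

This proves (7) for $i$.

The surplus points do not accumulate. Each cone has at most $d$ outgoing arcs, so $\sum_i|Y_i|\le N+d\sum_i|Z_i|$. Consequently

$$\sum_i|Z_i|\le3Ns_l+\frac N{2d}+\frac12\sum_i|Z_i|.$$

Thus $\sum_i|Z_i|\le7Ns_l$, which restores (b). The second step has used $O(m)$ bits.

*The lists.* After round $j$, put $L(\mathbf x)=\{i:\mathbf x\in Z_i\}$. This list contains the last cone of the walk of $\mathbf x$. The total length of the lists is at most $7Ns_j\le7N\cdot2^{m/n}$. Summing the costs of the rounds with (4), (5) and $j\le\beta+1$ gives (3). ■

For a polytope that is not simplicial, flags take the place of facets.

Theorem 7: Let $m$, $n$ and $X$ be as in Theorem 6. Consider a finite family of pairs $(Q,\mathbf c)$, where $Q$ is a $d$-polytope with at most $m$ flags and $\mathbf c$ is an interior point. A message of length (3) gives the receiver a list of numbers for each $\mathbf x\in X$, with total length at most $7N\cdot2^{m/n}$. Under some numbering of the facets of $Q$, the list of every $\mathbf x$ contains a facet whose cone contains $\mathbf x$.

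Proof. We use the standard convex realization of the barycentric subdivision [18]. Process the faces of $Q$ of dimensions $d-1,\dots,1$ in this order. For each face, take the ray from $\mathbf c$ through a relative interior point. Add a point of this ray slightly beyond the face, and form the convex hull.

Each step performs a stellar subdivision of the system of cones. The result is a simplicial polytope $P$ with one facet for each flag of $Q$, and the cones of $P$ subdivide the cones of $Q$.

Apply Theorem 6 to the pairs $(P,\mathbf c)$. For each adjacent pair of cones of $P$, send one more bit, telling whether they lie in the same cone of $Q$. The cones of $P$ inside a convex cone of $Q$ are connected under adjacency. These $O(m)$ bits therefore determine their grouping by facets of $Q$. Number the groups by a fixed rule, and replace each list entry by the number of its group. ■

We can now prove the main result.

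Theorem 8: For fixed $d$ and all $m\ge n\ge2$, both $h(\mathrm{MIN}(d,n,m))$ and $h(\mathrm{MINMAX}(d,n,m))$ are $O(m\,\beta(m,n))$.

Proof. It suffices to consider the larger class. Let $X$ be a shattered set of $N$ points. For each labeling, choose a classifier that realizes it, with polytope $Q$ and an interior point $\mathbf c$.

The sender transmits the label of the inner region and the message of Theorem 7. Then, for each facet that occurs in a list, the sender tells which of the observations listing that facet satisfy its inequality. There are at most $n$ facets. By Theorem 2 and (2), the cost of this last part is

$$O\!\left(n\log\Big(2+\frac{7N\cdot2^{m/n}}n\Big)\right)=O\big(m+n\log(2+N/n)\big)=O\big(m\log(2+N/m)\big).$$

An observation in $Q$ satisfies all the inequalities in its list. An observation outside $Q$ violates the inequality of each facet whose cone contains it, and one such facet is in its list. So the receiver recovers the labeling.

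All $2^N$ labelings occur, and hence

$$N=O\big(m\,\beta(m,n)+m\log(2+N/m)\big).$$

The ratio $y=N/m$ thus satisfies $y=O(\beta(m,n)+\log(2+y))$. It follows that $y=O(\beta(m,n))$. ■

Theorem 9: Fix $d\ge4$ and $j\ge1$, and let $n\to\infty$ with $m\ge n$.

- If $m\ge n\log^{(j)}n$, then $h(\mathrm{MIN}(d,n,m))=\Theta(\min\{m,n\log n\})$, with constants depending on $d$ and $j$.
- $h(\mathrm{MIN}(d,n,m))=\Theta(n\log n)$ if and only if $m=\Omega(n\log n)$.

Proof. In the first statement $\beta(m,n)\le j$, so it follows from Theorems 1, 5 and 8. The "if" part of the second statement follows from Theorems 1 and 5.

For the converse, apply Theorem 8 with $\max\{m,\lceil n\log\log n\rceil\}$ in place of $m$. This gives $h(\mathrm{MIN}(d,n,m))=O(m+n\log\log n)$, which can reach order $n\log n$ only if $m=\Omega(n\log n)$. ■

The short lists are also useful when the decision region is not convex. Consider nearest neighbor classifiers with between $d+1$ and $n$ labeled prototypes in $\mathbb R^d$, with ties resolved in favor of $+1$. Let $\mathrm{NN}(d,n,m)$ consist of those for which the prototypes are generic (no $d+1$ on a hyperplane and no $d+2$ on a sphere) and their Delaunay triangulation has at most $m$ simplices of dimension $d$.

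Theorem 10: For fixed $d$ and all $m\ge n\ge d+1$, we have $h(\mathrm{NN}(d,n,m))=O(m\,\beta(m,n))$.

Proof. Let $N$ observations be shattered, and choose one classifier for each labeling. Lift each prototype $\mathbf p$ to $(\mathbf p,|\mathbf p|^2)\in\mathbb R^{d+1}$. Add an apex high above an interior point of the convex hull of the prototypes. The convex hull of the resulting points is a simplicial polytope. Its facets are the lifted Delaunay simplices and the pyramids over the boundary simplices. It has at most $(d+2)m$ facets, and hence at most $m'=(d+2)!\,m$ flags.

The vertices having the largest inner product with $\hat{\mathbf x}=(2\mathbf x,-1)$ are the lifts of the prototypes nearest to $\mathbf x$. Lower the positive lifts slightly. The combinatorial type does not change, and now every maximizing vertex carries the label that the classifier assigns to the observation.

Translate the polytope so that the origin is inside, and let $Q$ be its polar. It has the same number of flags, and its facets correspond to the vertices above. With $\mathbf c=\mathbf 0$, the cone of a facet contains $\hat{\mathbf x}$ exactly when the corresponding vertex is maximizing. Apply Theorem 7 in $\mathbb R^{d+1}$ to the points $\hat{\mathbf x}$, with parameters $m'$ and $n$. Also send the labels of the vertices, giving the apex an arbitrary label.

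At most $N/10$ lists have more than $70\cdot2^{m'/n}$ entries. Send the labels of those observations directly. For the other observations, send all comparisons of inner products within their lists. These are $N\cdot2^{O(m/n)}$ known linear inequalities in the $O(n)$ vertex coordinates. By Theorem 2, they cost $O(m+n\log(2+N/n))$ bits. They identify a maximizing vertex for each of these observations, and hence its label. Therefore

$$N\le N/10+O\big(m\,\beta(m,n)+m\log(2+N/m)\big),$$

and we conclude as in Theorem 8. ■

Our last application is geometric. Ajtai, Chvátal, Newborn and Szemerédi [19] proved that $n$ points in the plane have $2^{O(n)}$ triangulations. We obtain an almost exponential bound in every fixed dimension for *regular* triangulations of linear size. A triangulation is regular if its simplices are the regions of linearity of a convex piecewise linear function.

Theorem 11: Let $X$ be a set of $n$ points affinely spanning $\mathbb R^d$, with $d$ fixed, and let $m\ge n$. The number of regular triangulations of $\mathrm{conv}\,X$ with vertices in $X$ and at most $m$ simplices of dimension $d$ is $2^{O(m\,\beta(m,n))}$.

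Proof. Let a positive convex function $\psi$ induce such a triangulation $\tau$. The set

$$\{(t\mathbf y,t):\ \mathbf y\in\mathrm{conv}\,X,\ t\ge0,\ t\,\psi(\mathbf y)\le1\}$$

is a $(d+1)$-polytope with a vertex at the origin. Its facets that avoid the origin are the radial images of the simplices of $\tau$.

Pull this vertex slightly outwards, so that the origin becomes an interior point. The facets just mentioned remain, and the others are replaced by pyramids over the boundary simplices of $\tau$. We obtain a simplicial polytope $P$ with at most $m'=(d+2)m$ facets.

Apply Theorem 6 with $\mathbf c=\mathbf 0$, parameters $m'$ and $n$, and the $n$ observations $(\mathbf x,1)$. If $\mathbf x$ is a vertex of $\tau$, then every facet whose cone contains $(\mathbf x,1)$ has the image of $\mathbf x$ as a vertex. For each $\mathbf x$, the sender either declares it unused or names its vertex of $K$ among the at most $(d+1)|L(\mathbf x)|$ candidates. By (2), this costs $O(m)$ more bits.

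The simplices of $\tau$ are the facets of $K$ all of whose vertices have been named. So $\tau$ is determined by $O(m\,\beta(m,n))$ bits. ■

## IV. Conclusion

We examined the VC dimension of convex polytope classifiers in fixed dimension when both facets and flags are counted. For $d\ge4$, its order is $\min\{m,n\log n\}$ as soon as $m/n$ is at least a fixed iterate of $\log n$. For smaller $m\ge n$, it is determined up to a factor $O(\log^*n)$. The factor $\log n$ questioned in [1] therefore appears only for polytopes with $\Omega(\log n)$ flags per facet, which the polytopes of dimensions 2 and 3 cannot have.

Three questions remain open:

- We do not know whether the factor $\beta(m,n)$ can be removed. In particular, it is open whether simplicial 4-polytopes with $n$ facets have VC dimension $O(n)$.
- For general polytopes with $d\ge5$, we have not shown that flags can be replaced by faces.
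- We made no attempt to determine the dependence on $d$.
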